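# A logarithmic criterion for unique stationarity of multivariate COGARCH(1, 1) processes

Claude

*Autonomous unpublished manuscript*

The volatility of a multivariate COGARCH(1, 1) process has a stationary distribution under a logarithmic moment condition due to Stelzer. We consider a weaker version of this condition, in which the drift matrix need not be diagonalizable. We show that the stationary distribution is then unique and is the weak limit from every initial value, provided that the eigenvalues of the drift matrix are non-resonant and almost every jump map has an invertible derivative at zero. Neither irreducibility nor a Lévy density is assumed, and the driving process may have infinite activity.

In dimension $d$, both provisos can be dropped if the constant in the condition is multiplied by $2-1/d$. A family of bivariate diagonal models with two stationary distributions shows that the constant cannot be multiplied by any factor smaller than one.

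## 1. Introduction

This paper concerns the long-time behavior of the multivariate COGARCH(1, 1) process (MUCOGARCH, for short), introduced by Stelzer [9] as an extension of the univariate model of [7]. Given a Lévy process $L$ in $\mathbb R^d$, real $d\times d$ matrices $A,B$ and a positive definite matrix $C$, it solves

$$\mathrm dG_t=V_{t-}^{1/2}\,\mathrm dL_t,\qquad V_t=C+Y_t,\tag{1.1}$$

$$\mathrm dY_t=(BY_{t-}+Y_{t-}B^*)\,\mathrm dt+AV_{t-}^{1/2}\,\mathrm d[L,L]^{\mathfrak d}_t\,V_{t-}^{1/2}A^*,\tag{1.2}$$

where $[L,L]_t^{\mathfrak d}=\sum_{s\le t}\Delta L_s(\Delta L_s)^*$. The positive semidefinite process $Y$ is called the volatility process.

Theorem 4.5 of [9] gives a stationary distribution for $Y$ when $B$ is diagonalizable and the Lévy measure $\nu_L$ satisfies a logarithmic inequality. For normal $B$, the inequality is

$$\int_{\mathbb R^d}\log(1+\|A\|^2\|x\|^2)\,\nu_L(\mathrm dx)<-2\max\Re(\sigma(B)).\tag{1.3}$$

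Uniqueness and convergence are left open there, even for diagonal parameters and independent driving components ([9], Example 4.2).

The closest later result is due to Stelzer and Vestweber [10]. They prove uniqueness and geometric ergodicity under drift conditions involving a power moment, assuming that $Y$ is irreducible and aperiodic. They verify these assumptions when $A$ is invertible and $L$ is compound Poisson with a jump law having a component with positive density near zero, and they leave the infinite activity case open. In discrete time, Boussama, Fuchs and Stelzer [4] treat BEKK models with absolutely continuous noise of finite variance by restricting the chain to an invariant algebraic variety.

In many models, however, $Y$ is not irreducible (see Example 4.1). Nor does the direct contraction argument reach (1.3), because the matrix square root costs a constant factor. Our main result, Theorem 4.2, gives uniqueness and convergence without this loss, under a condition implied by that of [9]. It needs two algebraic non-degeneracy assumptions, which allow reducible models, singular $A$, and atomic or infinite $\nu_L$. For any model, they hold after replacing $(A,B)$ by $(aA,B-sI_d)$, for all but countably many $a>0$ and $s$.

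The proof has two parts. First, the states reachable from zero contain an open subset of their linear span, and varying the jump times suffices to cover such a subset. This permits a coupling within the span. The idea of obtaining a coupling from the jump times is taken from Kulik [8]. Second, the span has a block structure, and the square root costs nothing in the directions transversal to the blocks. The role of transversal growth rates at invariant sets is familiar from switched systems (see [3]).

Section 2 collects notation and known facts. In Section 3, we prove existence without diagonalizability, and uniqueness for arbitrary models under a condition with the extra factor $2-1/d$. Section 4 contains the main theorem, the description of the state space and the example showing that the constant is optimal. All proofs are given in Section 5.

## 2. Preliminaries

### 2.1. Notation

We write $M_{d,n}(\mathbb R)$ for the real $d\times n$ matrices, and $\mathbb S_d$ and $\mathbb S_d^+$ for the symmetric and the positive semidefinite $d\times d$ matrices. For a subspace $\mathcal L\subset\mathbb S_d$, we put $\mathcal L^+=\mathcal L\cap\mathbb S_d^+$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$. For probability measures, $\|\mu-\mu'\|_{\rm TV}=\sup_\Gamma|\mu(\Gamma)-\mu'(\Gamma)|$.

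The *cyclic subspace* of a vector $e$ under a matrix $V$ is the span of $e,Ve,V^2e,\dots$. The vector is *cyclic* if this is the whole space. The letter $K$ denotes finite constants that may change from line to line.

### 2.2. The volatility process

Throughout, $\nu_L\ne0$ and $Y_0\in\mathbb S_d^+$ is independent of $L$. Define

$$F_t(y)=\mathrm e^{Bt}y\,\mathrm e^{B^*t},\qquad J_x(y)=y+A(C+y)^{1/2}xx^*(C+y)^{1/2}A^*.$$

The map $J_x$ is real analytic on the open convex subset of $\mathbb S_d$ where $C+y$ is positive definite. If $\nu_L$ is finite, then $Y$ follows $F_t$ between jumps, and a jump of $L$ of size $x$ acts by $J_x$.

We use the following results of [9] (Theorems 3.2 and 4.4 and Proposition 6.7). Equation (1.2) has a unique solution in $\mathbb S_d^+$. It is a Markov process whose semigroup $(P_t)$ preserves the bounded continuous functions. The *truncated processes*, obtained by deleting the jumps of $L$ of norm less than $1/n$, converge to $Y$ a.s., uniformly on compact time intervals.

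By the Krylov–Bogoliubov theorem, every weak limit point of $t^{-1}\int_0^tP_s(y,\cdot)\,\mathrm ds$ as $t\to\infty$ is stationary.

## 3. Existence and pathwise contraction

Our stability condition is the following.

***Assumption 3.1.*** *There is a $\beta>0$ such that $\mathrm e^{\beta t}\|\mathrm e^{Bt}\|^2$ is bounded on $\mathbb R^+$ and $\Lambda(1)<\beta$, where*

$$\alpha:=\sup_{t\ge0}\mathrm e^{\beta t}\|\mathrm e^{Bt}A\|^2,\qquad\Lambda(\theta):=\int_{\mathbb R^d}\log(1+\theta\alpha\|x\|^2)\,\nu_L(\mathrm dx).$$

For normal $B$ and $\beta=-2\max\Re(\sigma(B))$, this is (1.3).

To state the general condition of [9], let $S^{-1}BS$ be diagonal. Put $\|w\|_{B,S}=\|(S^{-1}\otimes S^{-1})w\|$ for vectors and $\|A\otimes A\|_{B,S}=\|S^{-1}AS\|^2$. Let $K_{2,B}$ be the least constant with $\|y\|\le K_{2,B}\|\operatorname{vec}(y)\|_{B,S}$ on $\mathbb S_d^+$. With $\alpha_1=\|S\|^2\|S^{-1}\|^2K_{2,B}\|A\otimes A\|_{B,S}$, the condition is

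$$\int_{\mathbb R^d}\log(1+\alpha_1\|\operatorname{vec}(xx^*)\|_{B,S})\,\nu_L(\mathrm dx)<-2\max\Re(\sigma(B)).\tag{3.1}$$

**Theorem 3.1.** (i) *If (3.1) holds, then Assumption 3.1 holds with $\beta=-2\max\Re(\sigma(B))$, and $\alpha\|x\|^2\le\alpha_1\|\operatorname{vec}(xx^*)\|_{B,S}$ for all $x$.*

(ii) *Under Assumption 3.1, $Y$ has a stationary distribution. If, in addition, a real number $p>0$ satisfies*

$$\Psi(p):=\int_{\mathbb R^d}\big((1+\alpha\|x\|^2)^p-1\big)\,\nu_L(\mathrm dx)-\beta p<0,$$

*then every stationary distribution has a finite $p$th moment.*

This contains Theorem 4.5 of [9], including its moment assertion, and its proof follows the univariate comparison used there. With a larger constant, we obtain uniqueness without further assumptions.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\Lambda(2-1/d)<\beta$. Then the difference of any two solutions of (1.2) driven by the same $L$ tends to zero exponentially fast, a.s. In particular, the stationary distribution is unique, and $Y_t$ converges to it in law for every initial value.*

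## 4. Uniqueness under the logarithmic condition

### 4.1. The main result

The factor $2-1/d$ can be removed under the following non-degeneracy assumption.

***Assumption 4.1.*** (a) *No sum of two eigenvalues of $B$ equals a sum of $2k$ eigenvalues of $B$ with $k\ge2$, repetitions being allowed.*

(b) *The derivative $DJ_x(0):\mathbb S_d\to\mathbb S_d$ is invertible for $\nu_L$-almost every $x$.*

Part (a) is Poincaré's non-resonance condition (see [2], Chapter 5) for the linear flow $F_t$.

**Lemma 4.1.** (i) *Part (a) holds if the real parts of all eigenvalues lie in $(-2b,-b]$ for some $b>0$. For any $B$, it holds for $B-sI_d$ for all but countably many $s\in\mathbb R$.*

(ii) *Part (b) holds for all $A,C$ if $\nu_L$ has a polar decomposition whose radial measures have no atoms. It holds for all $\nu_L$ if $A\in\mathbb S_d^+$ commutes with $C$. For any $A,C,\nu_L$, it holds for $aA$ for all but countably many $a>0$.*

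The first case in (ii) includes all absolutely continuous Lévy measures, and all processes with independent components that have Lévy densities.

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold.*

(i) *The process $Y$ has exactly one stationary distribution $\mu$, and $P_t(y,\cdot)\to\mu$ weakly as $t\to\infty$ for every $y\in\mathbb S_d^+$.*

(ii) *There is a linear subspace $\mathcal L\subset\mathbb S_d$ with $\mu(\mathcal L^+)=1$ such that $\|P_t(y,\cdot)-\mu\|_{\rm TV}\to0$, uniformly on bounded subsets of $\mathcal L^+$.*

(iii) *If $L_1$ has a finite absolute moment of some positive order, then there are $q,\gamma,K>0$ such that $\int\|y\|^q\mu(\mathrm dy)<\infty$ and*

$$\|P_t(y,\cdot)-\mu\|_{\rm TV}\le K(1+\|y\|^q)\mathrm e^{-\gamma t},\qquad y\in\mathcal L^+,\ t\ge0.$$

Integrating over $\mu$ shows that the stationary volatility is absolutely regular, at an exponential rate in case (iii).

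***Remark 4.3.*** We do not know whether Assumption 4.1 can be omitted from (i) in the range $\Lambda(1)<\beta\le\Lambda(2-1/d)$. Also, Theorem 4.2 does not contain the results of [10] for irreducible models. Those allow resonances, and their first-moment drift conditions need not imply Assumption 3.1.

***Example 4.1.*** Let $d=2$, let $A=\operatorname{diag}(a_1,a_2)$ with $a_1,a_2\ge0$, let $B$ and $C$ be diagonal, and let $L$ have independent components. With $\Sigma=(C+y)^{1/2}$, we have $y_{12}=\Sigma_{12}\operatorname{tr}\Sigma$. Hence a jump of size $r$ in the $i$th component multiplies $y_{12}$ by

$$1+a_1a_2r^2\,\Sigma_{ii}/\operatorname{tr}\Sigma\ \ge1.\tag{4.1}$$

The set of diagonal matrices and its complement are therefore both invariant. Thus $Y$ is not irreducible with respect to any measure, and total variation convergence to a common limit cannot hold for all initial values. Nevertheless, Theorem 4.2 applies whenever (1.3) and Assumption 4.1(a) hold.

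### 4.2. The state space of the stationary process

In this subsection, Assumptions 3.1 and 4.1 are in force. Let $\mathcal X$ be the set of non-zero $x\in\operatorname{supp}\nu_L$ for which $DJ_x(0)$ is invertible. Almost surely, all jumps of $L$ lie in $\mathcal X$. For $n\ge1$, $\mathbf x\in\mathcal X^n$ and $\tau\in(0,\infty)^n$, put

$$\Phi_{\mathbf x,\tau}=F_{\tau_n}\circ J_{x_n}\circ\dots\circ F_{\tau_1}\circ J_{x_1}.$$

Let $\mathcal O$ be the set of all points $\Phi_{\mathbf x,\tau}(0)$. The subspace in Theorem 4.2 is $\mathcal L:=\operatorname{span}\mathcal O$.

**Proposition 4.4.** *For some $n$ and $\mathbf x\in\mathcal X^n$, the map $\tau\mapsto\Phi_{\mathbf x,\tau}(0)$ has rank $\dim\mathcal L$ at some point.*

This implies that the jump maps preserve $\mathcal L^+$, which forces a block structure.

**Proposition 4.5.** *There are an orthogonal decomposition $\mathbb R^d=Z_0\oplus\dots\oplus Z_r$ into $C$-invariant subspaces and $B$-invariant subspaces $E_k\subset Z_k$, with $E_0=\{0\}$, having the following properties. Write $x^{(k)}$ for the component of $x$ in $Z_k$ and put*

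$$\mathcal M=\operatorname{span}\{ee^*:e\in E_0\cup\dots\cup E_r\},\qquad W_x=C^{1/2}x^{(0)}+\sum_{k\ge1,\ x^{(k)}\ne0}Z_k.$$

*Then $\mathcal L\subset\mathcal M$ and, for every $x\in\mathcal X$:*

(i) *$AW_x\subset E_j$ for some $j$;*

(ii) *$J_x(y)-y\in\mathcal L$ for all $y\in\mathcal M^+$.*

**Proposition 4.6.** *For every initial value, $\operatorname{dist}(Y_t,\mathcal M)\to0$ a.s.*

### 4.3. Optimality of the constant

**Theorem 4.7.** *For every $\theta\in(0,1)$, there is a model as in Example 4.1, with $B=-(\beta/2)I_2$ and compound Poisson $L$, such that:*

(i) *Assumption 4.1 holds and $\Lambda(\theta)<\beta$;*

(ii) *the laws of $Y_t$, $t\ge0$, are tight for every initial value, and they converge to a common limit for all diagonal initial values;*

(iii) *$Y$ has at least two stationary distributions.*

So $\alpha$ cannot be replaced by $\theta\alpha$ in Theorem 4.2, even if existence is granted. The theorem also answers a question in [9], Example 4.2: stationarity of the two univariate components does not force non-diagonal initial values to have the same limit law as diagonal ones.

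## 5. Proofs and auxiliary results

By conditioning, it suffices to consider deterministic initial values.

### 5.1. Proofs for Section 3

We begin with standard properties of the univariate volatility process (compare [7]).

**Lemma 5.1.** *Let $\beta,c>0$. Let $X$ be a two-sided Lévy process such that $X_t+\beta t$ is a driftless subordinator and $E(X_1)<0$. For $v_0\ge c$, put*

$$v_t=\mathrm e^{X_t}v_0+\beta c\int_0^t\mathrm e^{X_t-X_s}\,\mathrm ds,\qquad\bar v_t=\beta c\int_{-\infty}^t\mathrm e^{X_t-X_s}\,\mathrm ds.\tag{5.1}$$

(i) *The process $\bar v$ is finite and stationary. Almost surely, $c\le v_t\le\mathrm e^{X_t}v_0+\bar v_t$, $v_t-\bar v_t\to0$ and $\log v_t=o(t)$.*

(ii) *For $T,R>0$, a.s. $\liminf_n n^{-1}\#\{k<n:v_{kT}<R\}\ge P(\bar v_0<R)$.*

(iii) *$P(\bar v_0<c+\delta)>0$ for all $\delta>0$.*

(iv) *If $p>0$ and $E(\mathrm e^{pX_1})<1$, then $E(\bar v_0^p)<\infty$.*

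**Proof.** By the strong law, $X_t/t\to E(X_1)$ as $t\to\pm\infty$. So $\bar v$ is finite, $v_t-\bar v_t=\mathrm e^{X_t}(v_0-\bar v_0)\to0$, and $\sup_{0\le s\le t}(X_t-X_s)=o(t)$. Together with $X_t-X_s\ge-\beta(t-s)$, this gives (i). Part (ii) follows from (i) and the ergodic theorem, since $(\bar v_{kT})_k$ is a factor of an i.i.d. sequence.

For any $T,\varepsilon>0$, the event $X_T+\beta T\le\varepsilon$ has positive probability and is independent of $\bar v_0$. On it, $\bar v_T\le\mathrm e^\varepsilon(c+\mathrm e^{-\beta T}\bar v_0)$. This gives (iii).

Finally, $\bar v_0$ has the law of $\beta c\int_0^\infty\mathrm e^{X_s}\mathrm ds$, which is at most $\beta c\,\mathrm e^\beta\sum_{n\ge1}\mathrm e^{X_n}$. Part (iv) follows from Minkowski's inequality for $p\ge1$ and from subadditivity for $p<1$. □

Under Assumption 3.1, define

$$\phi(y)=\sup_{t\ge0}\mathrm e^{\beta t}\operatorname{tr}F_t(y),\qquad y\in\mathbb S_d^+.$$

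This function is continuous and sublinear, and it satisfies

$$\operatorname{tr}y\le\phi(y)\le K\operatorname{tr}y,\qquad\phi(F_ty)\le\mathrm e^{-\beta t}\phi(y),\qquad\phi(Aww^*A^*)\le\alpha\|w\|^2.\tag{5.2}$$

Take $c=\|C\|$ and $X_t=-\beta t+\sum_{0<s\le t}\log(1+\alpha\|\Delta L_s\|^2)$ in Lemma 5.1. By (5.2),

$$c+\phi(J_xy)\le(1+\alpha\|x\|^2)(c+\phi(y)).$$

Deleting jumps decreases $v_t$ in (5.1). Induction over the jumps therefore gives

$$c+\phi(Y_t)\le v_t\qquad\text{whenever }c+\phi(Y_0)\le v_0\tag{5.3}$$

for all truncated processes, and hence for $Y$.

**Proof of Theorem 3.1.** (i) Condition (3.1) forces $\beta>0$, and $\|S^{-1}\mathrm e^{Bt}S\|^2=\mathrm e^{-\beta t}$. Thus $\mathrm e^{\beta t}\|\mathrm e^{Bt}\|^2$ is bounded and $\alpha\le\|S\|^2\|S^{-1}\|^2\|S^{-1}AS\|^2$. Since $\|x\|^2\le K_{2,B}\|\operatorname{vec}(xx^*)\|_{B,S}$, the claim follows.

(ii) By (5.3) and Lemma 5.1(i), the laws of $Y_t$ are tight, so a stationary distribution exists. Letting $t\to\infty$ in (5.3) shows that, under any stationary distribution, $c+\phi$ is stochastically dominated by $\bar v_0$. As $E(\mathrm e^{pX_1})=\mathrm e^{\Psi(p)}$, Lemma 5.1(iv) applies. □

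The next lemma controls the square root in terms of factorizations $y=NN^*$. Part (i) with the constant $2$ follows from the inequality of Araki and Yamagami [1], who also relate it to the Bures distance. Part (ii) identifies directions in which no constant is lost.

**Lemma 5.2.** *For $N\in M_{d,n}(\mathbb R)$, let $\Sigma(N)=(C+NN^*)^{1/2}$. Put $y=NN^*$ and $\Sigma=\Sigma(N)$, and let $H$ be the derivative of $\Sigma(\cdot)$ at $N$ in the direction $D$. Let $x,z\in\mathbb R^d$.*

(i) *$\|Hx\|^2\le(2-1/d)\|x\|^2\|D\|_{\rm HS}^2$.*

(ii) *If $x^*\mathrm e^{-s\Sigma}y\,\mathrm e^{-t\Sigma}z=0$ for all $s,t\ge0$, then $|\langle z,Hx\rangle|\le\|z\|\|x\|\|D\|_{\rm HS}$.*

(iii) *With $K$ depending only on $C$,*

$$\|\Sigma(N+D)-\Sigma(N)-H\|\le K\|D\|_{\rm HS}^2\big(1+\|N\|_{\rm HS}^2+\|D\|_{\rm HS}^2\big).$$

**Proof.** From $\Sigma H+H\Sigma=DN^*+ND^*$, we get

$$H=\int_0^\infty\mathrm e^{-t\Sigma}(DN^*+ND^*)\mathrm e^{-t\Sigma}\,\mathrm dt.$$

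Put $\xi=\int_0^\infty\mathrm e^{-t\Sigma}zx^*\mathrm e^{-t\Sigma}\,\mathrm dt$. Then $\langle z,Hx\rangle=\operatorname{tr}(D^*(\xi+\xi^*)N)$, so

$$\langle z,Hx\rangle^2\le\|D\|_{\rm HS}^2\operatorname{tr}\big((\xi+\xi^*)y(\xi+\xi^*)\big).\tag{5.4}$$

In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_i$, we have $\xi_{ij}=z_ix_j/(s_i+s_j)$. Since $y\le\Sigma^2$, the trace in (5.4) is at most

$$\sum_iz_i^2x_i^2+\sum_{i<j}(z_ix_j+z_jx_i)^2\frac{s_i^2+s_j^2}{(s_i+s_j)^2}\le\|z\|^2\|x\|^2+\langle z,x\rangle^2-\sum_iz_i^2x_i^2.$$

The inequality $\sum_iz_i^2x_i^2\ge\langle z,x\rangle^2/d$ now gives (i).

Under the hypothesis of (ii), $\xi y\xi=0$. The trace in (5.4) is then

$$\operatorname{tr}(\xi y\xi^*)+\operatorname{tr}(\xi^*y\xi)\le\sum_{i,j}\xi_{ij}^2(s_i^2+s_j^2)\le\|z\|^2\|x\|^2.$$

Part (iii) follows from Taylor's formula, as the square root has bounded first and second derivatives on $\{V:V\ge C\}$. □

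We use the following construction twice. For a truncated process, let $N_t$ and $N_t'$ be matrices with $d$ rows and equally many columns, with $N_0=Y_0^{1/2}$. Between jumps, both evolve by left multiplication with $\mathrm e^{Bt}$. At a jump $x$, append the column $Aw$ to $N$, where $w=\Sigma(N_{t-})x$, and append a column $Aw'$, to be specified, to $N'$. Then $N_tN_t^*=Y_t$.

Put $D_t=N_t-N_t'$ and $\rho_t=\phi(D_tD_t^*)$. By (5.2), $\mathrm e^{\beta t}\rho_t$ does not increase between jumps, and at a jump

$$\rho_t\le\rho_{t-}+\alpha\|w-w'\|^2.\tag{5.5}$$

Moreover, (5.2) and (5.3) give

$$\|D_t\|_{\rm HS}^2\le\rho_t,\qquad\|Y_t-N_t'N_t'^*\|\le2\sqrt{v_t\rho_t}+\rho_t.\tag{5.6}$$

Finally, put

$$\mathcal E_t(\theta)=\mathrm e^{-\beta t}\prod_{s\le t}(1+\theta\alpha\|\Delta L_s\|^2),$$

where the product runs over all jumps of $L$. By the strong law, $\mathcal E_t(\theta)$ decays exponentially a.s. if $\Lambda(\theta)<\beta$.

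**Proof of Theorem 3.2.** For a second solution $Y'$, take $N_0'=(Y_0')^{1/2}$ and $w'=\Sigma(N_{t-}')x$, so that $N_t'N_t'^*=Y_t'$. Let $\theta=2-1/d$. Integrating Lemma 5.2(i) along the segment from $N_{t-}'$ to $N_{t-}$ gives $\|w-w'\|^2\le\theta\|x\|^2\rho_{t-}$. By (5.5) and (5.6),

$$\|Y_t-Y_t'\|\le2\sqrt{v_t\rho_0\mathcal E_t(\theta)}+\rho_0\mathcal E_t(\theta).$$

This bound does not depend on the truncation, so it holds for the original solutions. It decays exponentially by Lemma 5.1(i). Taking $Y'$ stationary proves the remaining assertions. □

### 5.2. Proofs for Section 4

#### *5.2.1. Non-degeneracy and the state space*

**Proof of Lemma 4.1.** (i) In the first case, a sum of two eigenvalues has real part greater than $-4b$, while a sum of at least four has real part at most $-4b$. For $B-sI_d$, each of the countably many possible resonances determines at most one $s$.

(ii) The function $\Delta(x)=\det DJ_x(0)$ is a polynomial with $\Delta(0)=1$. So it has at most $\deg\Delta$ zeros on each ray, which proves the first assertion.

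Replacing $A$ by $aA$ replaces $\Delta(x)$ by $\Delta(ax)$. Each point lies in at most $\deg\Delta$ of the sets $\{x:\Delta(ax)=0\}$, $a>0$. Since $\nu_L$ is $\sigma$-finite, only countably many of these sets have positive measure. This proves the third assertion.

For the second, choose an orthonormal basis in which $A=\operatorname{diag}(a_i)$ and $C^{1/2}=\operatorname{diag}(s_i)$. We have $DJ_x(0)h=h+uv^*+vu^*$, where

$$u_i=a_is_ix_i,\qquad v_i=a_i\sum_j\frac{h_{ij}x_j}{s_i+s_j}.$$

If $h$ is in the kernel, substituting $h=-uv^*-vu^*$ gives $(I_d+D_1+D_2Q)v=0$, where

$$D_1=\operatorname{diag}\Big(a_i\sum_j\frac{a_js_jx_j^2}{s_i+s_j}\Big),\qquad D_2=\operatorname{diag}(a_i^2s_i),\qquad Q_{ij}=\frac{x_ix_j}{s_i+s_j}.$$

Both $(I_d+D_1)^{-1}D_2$ and $Q$ are positive semidefinite, so their product has non-negative eigenvalues. Hence $v=0$ and $h=0$. □

**Proof of Proposition 4.4.** Let $m$ be the largest rank of $\tau\mapsto\Phi_{\mathbf x,\tau}(0)$ over all $n$, $\mathbf x$ and $\tau$, and fix an $\mathbf x$ for which it is attained. Clearly, $m\le\dim\mathcal L$.

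If all $\tau_k$ are large, then all jump maps in $\Phi_{\mathbf x,\tau}(0)$ are evaluated near zero, so the derivative $D\Phi_{\mathbf x,\tau}(0)$ in the initial value is invertible. By analyticity, we can choose $\tau$ such that this derivative is invertible and the rank in $\tau$ is $m$.

Select $m$ coordinates of $\tau$ that realize the rank, and freeze the others. Write $\Phi(u,y)$ for the resulting function of these coordinates $u$, near their chosen value $u_0$, and of the initial value $y$. Choose a linear map $\Pi:\mathbb S_d\to\mathbb R^m$ such that $\Pi\partial_u\Phi(u_0,0)$ is invertible. The implicit function theorem gives an analytic function $u(y)$ near $y=0$, with $u(0)=u_0$, such that

$$h(y):=\Phi(u(y),y)-\Phi(u_0,0)$$

satisfies $\Pi h=0$. The derivative $Dh(0)$ differs from an invertible map by a map of rank at most $m$. Hence

$$\dim\ker Dh(0)\le m.\tag{5.7}$$

Fix $y\in\mathcal O$. We claim that $h(F_sy)=0$ for all large $s$. The point $\Phi(u,F_sy)$ is reached from zero by a concatenated sequence of jumps, and $(u,s)$ parametrizes some of its waiting times. So the derivative in $(u,s)$ has rank at most $m$. For large $s$ and $u=u(F_sy)$, its composition with $\Pi$ has rank $m$, and therefore $\Pi$ is injective on its range. The vector $\frac{\mathrm d}{\mathrm ds}h(F_sy)$ lies in this range and is annihilated by $\Pi$, so it vanishes. Since $h(F_sy)\to0$, the claim follows.

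Let $h_k$ be the homogeneous Taylor term of $h$ of degree $k$. The entries of $h_k(F_sy)$ are linear combinations of functions $s^j\mathrm e^{\zeta s}$, where $\zeta$ is a sum of $2k$ eigenvalues of $B$. Choose $l$ such that $-(l+1)\beta<2\min\Re(\sigma(B))$. By the claim and Taylor's formula,

$$\sum_{k=1}^lh_k(F_sy)=O(\mathrm e^{-(l+1)\beta s}).$$

In an exponential polynomial with this decay, all coefficients belonging to exponents with real part greater than $-(l+1)\beta$ vanish. This covers every exponent of $h_1(F_sy)$. By Assumption 4.1(a), none of these exponents occurs in a term with $k\ge2$. Thus $h_1(F_sy)=0$ for all $s$, and $s=0$ gives $Dh(0)y=0$.

Consequently, $\mathcal L\subset\ker Dh(0)$, and (5.7) gives $\dim\mathcal L\le m$. □

For the block structure, we determine the quadratic relations satisfied by a square root along a rank one perturbation.

**Lemma 5.3.** *Let $V$ be positive definite on a Euclidean space $Z$, with cyclic vector $e$. Let $x\in Z\setminus\{0\}$ and $V(t)=V+tee^*$.*

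(i) *Each number is an eigenvalue of $V(t)$ for at most one $t$, and $x$ is cyclic for $V(t)$ for all but finitely many $t>0$.*

(ii) *Every real polynomial $f$ of degree at most two with $f(V(t)^{1/2}x)=0$ for all $t\ge0$ has the form $f(w)=a(\|w\|^2-b)$, with $a,b\in\mathbb R$.*

**Proof.** The vector $e$ is cyclic for $V(t)$ for every real $t$, so these matrices have simple eigenvalues. We have

$$\det(\lambda-V(t))=p_0(\lambda)-tp_1(\lambda),\qquad\frac{p_1(\lambda)}{p_0(\lambda)}=\langle e,(\lambda-V)^{-1}e\rangle.$$

The last function has $\dim Z$ poles, so the polynomials $p_0$ and $p_1$ are coprime. This gives the first assertion of (i). For $t>0$, an eigenvector of $V(t)$ with eigenvalue $\lambda$ is $(\lambda-V)^{-1}e$. The rational function $\langle x,(\lambda-V)^{-1}e\rangle$ is not identically zero, so it has finitely many zeros. This gives the second assertion.

For (ii), fix $t_1>0$ such that $x$ is cyclic for $V(t_1)$. Near $t_1$, let $\lambda_i(t)$ be the eigenvalues, let $\Pi_i(t)=\prod_{j\ne i}(V(t)-\lambda_j(t))/(\lambda_i(t)-\lambda_j(t))$ be the eigenprojections, and put $w_i(t)=\sqrt{\lambda_i(t)}\,\Pi_i(t)x$. Then $f(\sum_iw_i(t))=0$. We continue this identity analytically in $t\in\mathbb C$, avoiding the finitely many points at which eigenvalues coincide or vanish.

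The determinant of $V(t)$ has a simple zero at $t_0=-1/\langle e,V^{-1}e\rangle$. Since $t_0$ is real, all eigenvalues are simple and analytic near $t_0$. Exactly one of them vanishes there, and it does so to first order.

The polynomial $p_0(\lambda)-tp_1(\lambda)$ is irreducible in $\mathbb C[\lambda,t]$, since it is linear in $t$ with coprime coefficients. So each $\lambda_i$ can be continued along some path to the branch that vanishes at $t_0$. Follow this path, circle $t_0$ once, and return along the same path. This changes the sign of $w_i$ and leaves every other $w_j$ unchanged. Hence

$$f\Big(\sum_i\epsilon_iw_i(t_1)\Big)=0\qquad\text{for all choices of signs }\epsilon_i.$$

Write $f(w)=\langle w,Qw\rangle+\langle g,w\rangle+f(0)$ with $Q$ symmetric. The vectors $w_i(t_1)$ form an orthogonal basis of $Z$. Comparing the coefficients of $\epsilon_i$ and $\epsilon_i\epsilon_j$ shows that $g=0$ and that $Q$ commutes with $V(t_1)$. Using two values of $t_1$, we see that $Q$ commutes with $V$ and with $ee^*$. Thus $Qe=ae$ for some $a$, and cyclicity gives $Q=aI$. If $a=0$, then also $f(0)=0$. □

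**Proof of Proposition 4.5.** *Step 1: the blocks.* The definition of $\mathcal O$ gives $F_t\mathcal L\subset\mathcal L$ for $t\ge0$. For $x\in\mathcal X$ and $y\in\mathcal O$, we have $J_x(y)=\lim_{t\downarrow0}F_tJ_x(y)\in\mathcal L$. By Proposition 4.4, $\mathcal O$ contains a non-empty open subset of $\mathcal L$. Analytic continuation gives

$$J_x(y)-y\in\mathcal L\quad\text{for all }y\in\mathcal L\text{ with }C+y\text{ positive definite}.\tag{5.8}$$

Let $\mathcal R=\{e\ne0:ee^*\in\mathcal L\}$. Every element of $\mathcal O$ is a sum of matrices $F_t(J_x(y)-y)$ with $y\in\mathcal L^+$. So $\mathcal L$ is spanned by the matrices $ee^*$, $e\in\mathcal R$.

Let $\mathcal A$ be the algebra generated by $I_d$, $C$ and $\mathcal L$. It is closed under transposition. Let $e,e'\in\mathcal R$. If $e'$ is not orthogonal to $\mathcal Ae$, applying $e'e'^*$ shows that $e'\in\mathcal Ae$, and by symmetry $\mathcal Ae'=\mathcal Ae$. Otherwise, $\mathcal Ae'\perp\mathcal Ae$.

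Let $Z_1,\dots,Z_r$ be the distinct spaces $\mathcal Ae$, and let $Z_0$ be the orthogonal complement of their sum. Put $E_k=\operatorname{span}(\mathcal R\cap Z_k)$. For $e\in\mathcal R$, the continuous path $\mathrm e^{Bt}e$, $t\ge0$, stays in $\mathcal R$ and hence in one block. So each $E_k$ is $B$-invariant.

Both $\mathcal L$ and $\mathcal M$ are the direct sums of their parts $\mathcal L_k\subset\mathcal M_k$ supported on $Z_k$, $k\ge1$.

*Step 2: a cyclic vector in each block.* Fix $k\ge1$ and $e\in\mathcal R\cap Z_k$. Choose $y\in\mathcal L_k^+$ such that the cyclic subspace $U$ of $e$ under $V=C+y$ has maximal dimension. We show that $U=Z_k$.

Suppose that $e'\in\mathcal R\cap Z_k$ is not orthogonal to $U$. Let $U'$ be its cyclic subspace under $V$. The projection $\tilde e$ of $e$ on $U'$ is then non-zero. By Lemma 5.3(i), there is a $t>0$ such that $\tilde e$ is cyclic for $V+te'e'^*$ on $U'$, and the spectra of this matrix on $U'$ and on $U'^\perp$ are disjoint.

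The cyclic subspace of $e$ under $V+te'e'^*$ then contains $\tilde e$, and therefore $U'$. So it is invariant under $e'e'^*$ and hence under $V$, and it contains $U+U'$. Maximality gives $e'\in U$. Thus $U$ is invariant under $\mathcal L$ and $V$, hence under $\mathcal A$, and $U=Z_k$.

*Step 3: the two assertions.* Fix $x\in\mathcal X$. For $k\ge1$, put

$$\Gamma_k=\{(C+y)^{1/2}x^{(k)}:y\in\mathcal L_k^+\},$$

and define $\Gamma_k'$ in the same way with $\mathcal M_k^+$. If $x^{(k)}=0$, both sets are $\{0\}$.

Suppose that $x^{(k)}\ne0$. By Step 2 and Lemma 5.3(ii), a polynomial of degree at most two on $Z_k$ that vanishes on $\Gamma_k$ equals $a(\|w\|^2-b)$. In particular, the affine hull of $\Gamma_k$ is $Z_k$. If $a\ne0$, then $\langle x^{(k)},yx^{(k)}\rangle$ is constant on $\mathcal L_k^+$. This means that $x^{(k)}\perp E_k$, so $\|w\|^2=b$ on $\Gamma_k'$ too. In all cases, a polynomial of degree at most two that vanishes on $\Gamma_k$ also vanishes on $\Gamma_k'$.

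By (5.8), the analytic map $y\mapsto A(C+y)^{1/2}x$, on the connected open subset of $\mathcal L$ specified there, takes values in $E_0\cup\dots\cup E_r$. The preimage of some $E_j$ has interior points, so all values lie in this $E_j$. Now

$$\{(C+y)^{1/2}x:y\in\mathcal L^+\}=C^{1/2}x^{(0)}+\Gamma_1+\dots+\Gamma_r\tag{5.9}$$

has affine hull $W_x$. This proves (i).

Let $Q\in\mathbb S_d$ be orthogonal to $\mathcal L$. By (5.8), the polynomial $w\mapsto\langle Aw,QAw\rangle$ vanishes on (5.9). Replacing $\Gamma_k$ by $\Gamma_k'$ one block at a time, we find that it vanishes at $(C+y)^{1/2}x$ for all $y\in\mathcal M^+$. This proves (ii). □

**Proof of Proposition 4.6.** By dominated convergence, there is a $\theta>1$ with $\Lambda(\theta)<\beta$. First assume that $\phi(Y_0)\le1$, and take $v_0=c+1$.

We use the construction preceding the proof of Theorem 3.2. Let $N_0'=0$, and at a jump $x$ let $w'$ be the orthogonal projection of $w$ on the affine space $W_x$. By Proposition 4.5(i), every column of $N_t'$ lies in one of the spaces $E_k$. So $N_t'N_t'^*\in\mathcal M^+$.

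Consider a jump $x$, and let $N,N',\rho,v$ denote the values just before it. Put $y'=N'N'^*$ and $\Sigma'=\Sigma(N')$. Both matrices preserve every $Z_k$, and $y'$ vanishes on $Z_0$. In particular, $\Sigma'x\in W_x$.

The vector $z=w-w'$ is normal to $W_x$. Hence, for each $k\ge1$, either $z^{(k)}=0$ or $x^{(k)}=0$, and so

$$x^*\mathrm e^{-s\Sigma'}y'\,\mathrm e^{-t\Sigma'}z=0\qquad\text{for all }s,t\ge0.$$

Also, $\|z\|^2=\langle z,(\Sigma(N)-\Sigma')x\rangle$ and $\|N'\|_{\rm HS}^2\le2v+2\rho$. Lemma 5.2(ii) and (iii), applied at $N'$, give

$$\|w-w'\|\le\|x\|\sqrt\rho\,\big(1+K\sqrt\rho\,(1+v+\rho)\big).$$

Since $v\ge c$, there is a constant $\delta>0$, independent of $x$ and of the truncation, such that

$$v^2\rho\le\delta\quad\Longrightarrow\quad\|w-w'\|^2\le\theta\|x\|^2\rho.\tag{5.10}$$

By Lemma 5.1(i), $\Xi=\sup_tv_t^2\mathcal E_t(\theta)$ is a.s. finite. Choose $\varepsilon\in(0,1]$ with $P(\varepsilon\Xi\le\delta)\ge1/2$, and suppose that $\rho_0=\phi(Y_0)\le\varepsilon$. On the event $\{\varepsilon\Xi\le\delta\}$, induction over the jumps with (5.5) and (5.10) gives $\rho_t\le\varepsilon\mathcal E_t(\theta)$ for all $t$. By (5.6), on this event,

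$$\operatorname{dist}(Y_t,\mathcal M)\le2\sqrt{v_t\mathcal E_t(\theta)}+\mathcal E_t(\theta).$$

The bound passes from the truncated processes to $Y$, and it tends to zero. So the event $\Omega_0=\{\operatorname{dist}(Y_t,\mathcal M)\to0\}$ has probability at least $1/2$ whenever $\phi(Y_0)\le\varepsilon$.

For an arbitrary initial value, (5.3) and Lemma 5.1(ii), (iii) show that a.s. $\phi(Y_n)\le\varepsilon$ for infinitely many $n\in\mathbb N$. By the Markov property, $P(\Omega_0\mid Y_s,\,s\le n)\ge1/2$ for these $n$. Lévy's zero-one law gives $P(\Omega_0)=1$. □

#### *5.2.2. Coupling and convergence*

The next lemma is a local Doeblin condition of the kind established in [8]. We give a direct proof on $\mathcal L^+$.

**Lemma 5.4.** *Suppose that Assumptions 3.1 and 4.1 hold. For each $R>0$, there are $T>0$ and $p\in(0,1)$ such that*

$$\|P_t(y,\cdot)-P_t(y',\cdot)\|_{\rm TV}\le1-p$$

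*for all $t\ge T$ and all $y,y'\in\mathcal L^+$ with $\phi(y),\phi(y')\le R$.*

**Proof.** By (5.8) and truncation, $\mathcal L^+$ is invariant. We may assume that $m=\dim\mathcal L\ge1$.

*Step 1: a reference path.* By Proposition 4.4, there is a path from zero with jumps $x_i\in\mathcal X$ at times $0<t_1<\dots<t_n<T_1$ whose value at $T_1$ has rank $m$ as a function of the jump times. Choose $I\subset\{1,\dots,n\}$ such that the partial derivatives in $t_i$, $i\in I$, form a basis of $\mathcal L$. Use this basis, with the endpoint of the path as origin, to identify $\mathcal L$ with $\mathbb R^m$. Write $|\cdot|$ for the maximum norm. Fix $\varepsilon\in(0,1)$ with $((1+\varepsilon)/(1-\varepsilon))^m\le5/4$.

For small $\eta,\delta>0$, consider the boxes

$$[t_i-\eta_i,t_i+\eta_i]\times\{x:\|x-x_i\|<\delta\},$$

where $\eta_i=\eta$ for $i\in I$ and $\eta_i=\delta$ otherwise. Let $\Omega_1$ be the event that the jump measure of $L$ has exactly one point in each box, and that the squared norms of all other jumps in $[0,T_1]$ sum to at most $\delta$. This event has positive probability. Call these other jumps *small*, and let $\omega$ be the measure that puts mass $\|\Delta L_t\|^2$ at each small jump time $t$.

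Condition on $\Omega_1$ and on all jump data except the times $t_i+s_i$, $i\in I$, of the points in the corresponding boxes. Then $s=(s_i)_{i\in I}$ is uniform on $Q=[-\eta,\eta]^m$. For $Y_0\in\mathcal L^+$ with $\phi(Y_0)\le\delta$, write $Y_{T_1}=g(s)$.

*Step 2: dependence on the jump times.* We claim that, if first $\eta$ and then $\delta$ are small enough, then for $s,s'$ outside a null set,

$$|g(s)-s|\le\varepsilon\eta,\qquad|g(s)-g(s')-(s-s')|\le\frac\varepsilon2|s-s'|+K\sum_{i\in I}\omega(H_i).\tag{5.11}$$

Here $H_i$ is the interval with endpoints $t_i+s_i$ and $t_i+s_i'$, and $K$ does not depend on $\delta$ or on the conditioning. By truncation, it suffices to prove this for finitely many small jumps, uniformly in their number.

All paths involved stay in a fixed compact set. On compact sets, $J_x-\mathrm{id}$ and its derivative are bounded by $K\|x\|^2$. So the map that transports the state over an interval containing only small jumps differs from the linear flow by $O(\delta)$ in the $C^1$ norm.

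Write $\mathcal By=By+yB^*$. Away from the small jump times, $\partial g/\partial s_i$ is the image of

$$DJ_x(y)\mathcal By-\mathcal BJ_x(y)$$

under the derivative of the transport from $t_i+s_i$ to $T_1$. Here $x$ is the jump in the $i$th box and $y$ is the state just before it. As $\delta\to0$, therefore, $g$ and $Dg$ converge uniformly to the corresponding quantities for the reference path with shifted jump times. For small $\eta$, the latter are within $\varepsilon\eta/4$ of $s$ and within $\varepsilon/4$ of the identity, respectively.

When $t_i+s_i$ crosses a small jump $x'$, the maps $J_x$ and $J_{x'}$ are interchanged. This changes $g$ by at most $K\|x'\|^2$. Integrating along the segment from $s$ to $s'$ and adding these changes proves (5.11).

*Step 3: overlap.* The measure $\omega$ has mass at most $\delta$. By the Hardy–Littlewood maximal inequality, the points lying in some interval $H$ with $\omega(H)>\sqrt\delta\operatorname{Leb}(H)$ form a set of measure $O(\sqrt\delta)$. For small $\delta$, (5.11) therefore gives a Borel set $Q'\subset Q$, of relative volume at least $3/4$, on which $g-\mathrm{id}$ is $\varepsilon$-Lipschitz.

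On $Q'$, the map $g$ takes values in $(1+\varepsilon)Q$ and has a $(1-\varepsilon)^{-1}$-Lipschitz inverse. Let $\chi$ be Lebesgue measure on $(1+\varepsilon)Q$, multiplied by $(2\eta(1-\varepsilon))^{-m}$. Its total mass is at most $5/4$. For every Borel set $\Gamma\subset\mathcal L$, the conditional probability of $\{s\in Q',\,g(s)\notin\Gamma\}$ is at most $\chi(\Gamma^c)$. So the conditional probability of $\{Y_{T_1}\in\Gamma\}$ is at least $3/4-\chi(\Gamma^c)$.

By (5.3) and Lemma 5.1(i), (iii), there is a $T_0$ such that $P_{T_0}(y,\{\phi\le\delta\})$ is bounded away from zero on $\{\phi\le R\}$. With $T=T_0+T_1$, we obtain a $p_0\in(0,1]$ such that

$$P_T(y,\Gamma)\ge p_0\big(3/4-\chi(\Gamma^c)\big)$$

for all $\Gamma$ and all $y\in\mathcal L^+$ with $\phi(y)\le R$. Adding the same inequality for $y'$ and $\Gamma^c$ gives $P_T(y,\Gamma)+P_T(y',\Gamma^c)\ge p_0/4$. This is the assertion for $t=T$, with $p=p_0/4$. The total variation distance does not increase with $t$. □

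**Proof of Theorem 4.2.** Tightness and the invariance of $\mathcal L^+$ give a stationary distribution $\mu$ on $\mathcal L^+$.

(ii) We count simultaneous visits, as in the proof of [6], Theorem 2.4. Choose $R$ and $b>1/2$ with $P(\bar v_0<c+R)>b$, and take $T,p$ from Lemma 5.4. Run two chains with kernel $P_T$ on $\mathcal L^+$, using a maximal coupling at each step.

By (5.3) and Lemma 5.1(ii), each chain spends at least $bn$ of the first $n$ steps in $\{\phi\le R\}$ with probability tending to one, uniformly over bounded sets of initial values. If both do so, there are at least $(2b-1)n$ simultaneous visits. At each such visit, the chains coalesce in the next step with conditional probability at least $p$. So the probability that they have not coalesced after $l$ such steps is at most $(1-p)^l$.

It follows that $\|P_t(y,\cdot)-P_t(y',\cdot)\|_{\rm TV}\to0$, uniformly on bounded subsets of $\mathcal L^+$. Integrating in $y'$ with respect to $\mu$ proves (ii).

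(i) Fix $y\in\mathbb S_d^+$ and a sequence $t_n\to\infty$. By tightness, we may pass to a subsequence along which $P_{t_n-k}(y,\cdot)$ converges weakly to some $\pi_k$ for every integer $k\ge0$. The family $(\pi_k)$ is tight, and $\pi_k=\pi_{k+l}P_l$ by the Feller property. Proposition 4.6 gives $\pi_k(\mathcal M^+)=1$.

If $Y_0\in\mathcal M^+$, then Proposition 4.5(ii) and truncation give $Y_l-F_lY_0\in\mathcal L$. Hence

$$\operatorname{dist}(Y_l,\mathcal L)\le\mathrm e^{-\beta l}\phi(Y_0).$$

Apply this with $Y_0$ distributed as $\pi_{k+l}$ and let $l\to\infty$. Tightness gives $\pi_k(\mathcal L^+)=1$ for all $k$. By (ii) and tightness again, $\pi_0=\pi_lP_l\to\mu$, so $\pi_0=\mu$.

Thus $P_t(y,\cdot)\to\mu$ for every $y$. Integrating with respect to any stationary distribution shows that it equals $\mu$.

(iii) We use the argument of Hairer and Mattingly [5]. Under the moment assumption, $\Psi(q)/q\to\Lambda(1)-\beta<0$ as $q\downarrow0$. Fix $q\in(0,1]$ with $\Psi(q)<0$. Put $f=(c+\phi)^q$ and $M=E(\bar v_0^q)<\infty$. By (5.3) and Lemma 5.1,

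$$P_tf\le\mathrm e^{t\Psi(q)}f+M,\qquad\int f\,\mathrm d\mu\le M.$$

Choose $T$ so large that $P_Tf\le f/2+M$ and that the bound of Lemma 5.4 holds at time $T$ on $\mathcal L^+\cap\{f\le8M\}$, with constant $p$. Define

$$\ell(y,y')=\mathbf 1_{\{y\ne y'\}}\Big(1+\frac p{4M}\big(f(y)+f(y')\big)\Big).$$

After one maximally coupled step, the expected value of $\ell$ is at most $(1-p/2)\,\ell(y,y')$ if $f(y)+f(y')\le8M$. Otherwise, it is at most $\frac{1+3p/2}{1+2p}\,\ell(y,y')$. Iterating, and integrating in $y'$ with respect to $\mu$, proves (iii). □

#### *5.2.3. Two stationary distributions*

**Proof of Theorem 4.7.** Put $a=\sqrt\theta$. Since $a^2<a$, we can choose $\kappa,\beta>0$ such that

$$\log(1+a^2)+\kappa\log2<\beta<\log(1+a).\tag{5.12}$$

Let $e_1,e_2$ be the standard basis vectors. For $\varepsilon\in(0,1]$, take

$$A=\begin{pmatrix}a&0\\0&1\end{pmatrix},\qquad B=-\frac\beta2I_2,\qquad C=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad\nu_L=\delta_{e_1}+\kappa\delta_{e_2}.$$

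Then $\alpha=1$ and $\Lambda(\theta)=(1+\kappa)\log(1+a^2)<\beta$. Assumption 4.1 holds by Lemma 4.1. This proves (i).

Put $\psi(y)=y_{11}+a^2y_{22}$. A jump $x$ increases $\psi$ by $a^2\langle x,(C+y)x\rangle$. So the jumps $e_1$ and $e_2$ multiply $1+\psi$ by at most $1+a^2$ and $2$, respectively. Hence $1+\psi(Y_t)$ is bounded by a process (5.1) with $c=1$, where $X$ has jumps $\log(1+a^2)$ at rate $1$ and jumps $\log2$ at rate $\kappa$. By (5.12), $E(X_1)<0$, so $E(\mathrm e^{qX_1})<1$ for small $q>0$. Lemma 5.1 gives

$$\sup_{t\ge0}E(\|Y_t\|^q)<\infty\tag{5.13}$$

for every deterministic initial value. In particular, the laws are tight.

For diagonal $Y_0$, we have $V_t=\operatorname{diag}(v_t^{(1)},\varepsilon v_t^{(2)})$, where $v^{(1)}$ and $v^{(2)}$ are independent processes of the form (5.1) with $c=1$. By (5.12), they converge in law to variables $\bar v^{(1)},\bar v^{(2)}\ge1$ whose laws depend neither on $Y_0$ nor on $\varepsilon$. This proves (ii). The resulting limit law $\mu$ of $Y_t$ is stationary by the Feller property.

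Consider the bounded continuous function

$$g(y)=\log\big(1+a\Sigma_{11}/\operatorname{tr}\Sigma\big),\qquad\Sigma=(C+y)^{1/2}.$$

We have

$$\int g\,\mathrm d\mu\ge E\log\Big(1+\frac a{1+\sqrt{\varepsilon\bar v^{(2)}}}\Big)\longrightarrow\log(1+a)\qquad\text{as }\varepsilon\to0.$$

By (5.12), we can fix $\varepsilon$ such that $\int g\,\mathrm d\mu>\beta$.

Now let $Y_0$ be non-diagonal. By (4.1) and the compensation formula,

$$E\log|(Y_t)_{12}|\ge\log|(Y_0)_{12}|+\int_0^t\big(E(g(Y_s))-\beta\big)\,\mathrm ds.$$

The left-hand side is bounded above, by (5.13). Let $\mu'$ be a weak limit point of $t^{-1}\int_0^tP_s(Y_0,\cdot)\,\mathrm ds$ as $t\to\infty$. Then $\mu'$ is stationary and $\int g\,\mathrm d\mu'\le\beta$. Hence $\mu'\ne\mu$, which proves (iii). □
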